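\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,times}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}

\title{The Minimax Rate of Low-Rank Global Fr\'echet Regression\\ with Distributional Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank regularization has been proposed for global Fr\'echet regression of probability distributions on many covariates. We determine the minimax risk of this problem up to constants, jointly in the sample size, number of covariates, rank, grid size and noise level. Least squares under a rank constraint and a fused lasso constraint attains it. The upper bound needs no lower bound on the eigenvalues of the design or on the singular values of the signal, and it allows exponentially many covariates. The matching lower bound holds for every design with well-behaved sparse eigenvalues, and its responses are genuine distributions. Because quantile functions are monotone, the rate can be polynomially faster than the usual reduced-rank rate. These results sharpen, and for a growing number of covariates correct, the main theorem of Han and Huang (2025).
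\end{abstract}

\noindent\textbf{Keywords:} Fr\'echet regression, Wasserstein space, reduced-rank regression, fused lasso, minimax rate

\section{Introduction}

In many studies the outcome recorded for a unit is a whole distribution, such as the ages at death in a country. Global Fr\'echet regression \cite{PM} relates such an outcome to Euclidean covariates. For univariate distributions with the Wasserstein metric, it leads to a linear model for the conditional mean of the quantile function. Inference for this model was developed in \cite{PLD}, variable selection in \cite{TWM}, and low-rank approximation of the covariates in \cite{SH}.

The work closest to ours is that of Han and Huang \cite{HH}. They evaluate the $p$ coefficient functions at $M$ quantile levels and estimate the resulting matrix $\B^*$, of rank $r$, by penalized least squares under a rank constraint. With sample size $n$ and penalty level $\lambda_0$, their main result (Theorem 2.2 there) is
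\begin{equation}\label{HH}
\|\widehat\B-\B^*\|_F^2=O_P\big(r(p+M)/n+\lambda_0pM/n\big).
\end{equation}
It assumes smooth sub-Gaussian errors with a homogeneous transport covariance, and a restricted strong convexity condition that turns out to force $p<n$. No lower bound is given.

The order $r(p+M)/n$ is familiar from reduced-rank regression with independent errors \cite{BSW}. Low-rank models with functional coefficients or Hilbert-valued responses are treated in \cite{KP,LMC,BM}. These analyses do not use the monotonicity of quantile functions. In scalar quantile regression, Bondell et al.\ \cite{BRW} characterized monotonicity over a cube of covariates, and Szendrei et al.\ \cite{SBS} observed that it is a constraint of fused lasso type. We rely on this observation. At noise level $\nu$, the squared risk for one function of bounded variation is of order $\nu^{4/3}$ \cite{MvdG,DJ}. For a convex combination of $p>1/\nu$ regressors it is of order $\nu\sqrt{\log(ep\nu)}$ \cite{Tsy,Bel}. Both rates are ingredients of ours.

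This paper finds the minimax rate when low rank and monotonicity are present together. Let $\tau$ be the sub-Gaussian parameter of the errors in $L^2[0,1]$, and put $\nu=\tau/\sqrt n$. The reduced-rank rate for the integrated squared error is $\nu^2(pr+rM)$. For a well-conditioned design with $p\nu\le1$, we show that the correct rate is
\[
\nu^2\Big[p\min\{r,D,(p\nu)^{-2/3}\}+r\min\{D,(r\nu)^{-2/3}\}\Big],\qquad D=\min\{M,\tau^{-2/3}\}.
\]
For $p\nu>1$ it is $\min\{1,\nu\sqrt{\log(ep\nu)}\}$. There is no logarithmic gap between the upper and lower bounds. Two facts drive the proof. First, monotonicity of the \emph{responses} limits the effective dimension of the noise to $\tau^{-2/3}$. Second, under a rank constraint the nonparametric cost of the fused lasso ball is that of $r$ functions rather than $p$, although no row of $\B^*$ need vanish. We also show that \eqref{HH} can fail under the assumptions of \cite{HH} when $p$ grows. Under a noise condition that does give the order $r(p+M)/n$, the term $M$ can be replaced by $M^{1/3}$.

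Section \ref{sec:method} describes the estimators and states the main theorems. Section \ref{sec:comp} treats computation, and Section \ref{sec:ex} works out examples, including the comparison with \eqref{HH}. The longer proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model and Estimation}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. Here $X\in[0,1]^p$ has mean $\mu$ and covariance $\Sigma$, and $Y$ is a distribution on a bounded interval, rescaled to be $[0,1]$. Write $Q_Y$ for its quantile function on $(0,1]$. We use $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2[0,1]$ norm and inner product of scalar or vector-valued functions. Thus $d_{W_2}(y,y')=\|Q_y-Q_{y'}\|$. The model of \cite{HH} is
\begin{equation}\label{model}
Q(u|x):=E\big(Q_Y(u)\mid X=x\big)=\alpha(u)+\beta^*(u)^\top(x-\mu),\qquad x\in[0,1]^p,
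\end{equation}
with error $\varepsilon=Q_Y-Q(\cdot|X)$.

Fix $M\ge2$ and let $u_m=m/M$. For a function $f$, let $f^M$ be the step function equal to $f(u_m)$ on $(u_{m-1},u_m]$. If $f$ is monotone with values in $[0,1]$, then $\|f-f^M\|^2\le1/M$. We identify a matrix $\B=(b_1,\dots,b_M)\in\mathbb R^{p\times M}$ with the step function taking these values, so that $\|\B\|^2=M^{-1}\|\B\|_F^2$. The target is $\B^*=(\beta^*)^M$.

Let $A$ be the $n\times p$ matrix with rows $n^{-1/2}(X_i-\bar X)^\top$, and let $\widehat\Sigma=A^\top A$. With $\overline Q=n^{-1}\sum_iQ_{Y_i}$ and $b_0=0$, define
\[
\|\B\|_n=\|A\B\|,\qquad V(\B)=\sum_{m=1}^M|b_m-b_{m-1}|_1,\qquad
\mathcal L_n(\B)=\frac1n\sum_{i=1}^n\big\|Q_{Y_i}^M-\overline Q^M-\B^\top(X_i-\bar X)\big\|^2 .
\]
Note that $\|\B\|_n\le\max_m|b_m|_1\le V(\B)$. For $1\le r\le p$ we consider
\begin{align}
\widehat\B_r&\in\argmin_{\B\in\mathcal M_r}\mathcal L_n(\B),\qquad \mathcal M_r=\{\B:\rank\B\le r,\ V(\B)\le2\},\label{con}\\
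\widehat\B_{r,\lambda}&\in\argmin_{\rank\B\le r}\ \mathcal L_n(\B)+\lambda\mathcal J(\B).\label{pen}
\end{align}
The second is the estimator of \cite{HH}, with $\lambda=\lambda_0/n$. The penalties used there are $\mathcal J=V/M$ and $\mathcal J(\B)=M^{-1}\sum_m|b_m|_1$. They require the rank to equal $r$, but by continuity a minimizer over that set also solves \eqref{pen}.

\subsection{Theory}

Unless stated otherwise, probabilities are conditional on $X_1,\dots,X_n$, and $c,C,C_0,C_1$ are positive absolute constants. Our assumptions are as follows.
\begin{enumerate}[label=(B\arabic*)]
\item Model \eqref{model} holds on the whole cube. In particular, its right side is nondecreasing in $u$ with values in $[0,1]$ for every $x\in[0,1]^p$.
\item For some $\tau\in(0,1]$, $E\big[\exp\langle v,\varepsilon^M\rangle\mid X=x\big]\le\exp(\tau^2\|v\|^2/2)$ for all $v$ and $x$.
\item For some $d\in[1,\infty]$, $E\big[\exp\{\|\varepsilon^M\|^2/(4\tau^2)\}\mid X=x\big]\le e^d$ for all $x$.
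\end{enumerate}
Put
\[
\nu=\tau/\sqrt n,\qquad D=\min\{d,M,\tau^{-2/3}\}\ge1 .
\]
Only (B1) is a restriction. The other two always hold with $\tau=1/2$ and $d=\infty$, and they serve to quantify the gain from smaller noise.

\begin{prop}\label{prop:auto}
\begin{enumerate}[label=(\alph*)]
\item Under (B1), $V(\B^*)\le2$ and $\|\B^*-\beta^*\|^2\le4/M$.
\item (B2) always holds with $\tau=1/2$.
\item Under (B2), the expectation in (B3) is at most $\exp(C\tau^{-2/3})$. It is at most $2^{m/2}$ if $\varepsilon^M$ lies in a fixed space of dimension $m$. Hence under (B2) and (B3) it is at most $e^{CD}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The argument is that of \cite{BRW,SBS}. Let $Q_\circ$ be $Q(\cdot|x)$ at the center of the cube. Minimizing $Q(u'|x)-Q(u|x)\ge0$ over $x$ gives
$|\beta^*(u')-\beta^*(u)|_1\le2\{Q_\circ(u')-Q_\circ(u)\}$ for $u<u'$.
Minimizing $Q(u_1|x)\ge0$ gives $|\beta^*(u_1)|_1\le2Q_\circ(u_1)$. Hence $V(\B^*)\le2Q_\circ(1)\le2$ and $\|\B^*-\beta^*\|\le2\|Q_\circ^M-Q_\circ\|$.

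(b) The variable $\langle v,Q_Y^M\rangle$ lies in an interval of length $\int|v|\le\|v\|$. Apply Hoeffding's lemma.

(c) The nondecreasing functions with values in $[0,1]$ have an $\eta$-net in $L^2$ of size at most $e^{C/\eta}$ \cite[Theorem 2.7.5]{vdVW}. Translate this net by $-Q^M(\cdot|x)$. Some point $f$ of it satisfies $\|\varepsilon^M\|^2\le\eta^2+2\langle f,\varepsilon^M\rangle-\|f\|^2$. Given $X=x$, (B2) therefore yields
\[
Ee^{\|\varepsilon^M\|^2/(2\tau^2)}\le e^{\eta^2/(2\tau^2)}\sum_fEe^{\langle f,\varepsilon^M\rangle/\tau^2-\|f\|^2/(2\tau^2)}\le e^{\eta^2/(2\tau^2)+C/\eta}.
\]
Take $\eta=\tau^{2/3}$. For the second claim, let $g$ be an independent standard Gaussian vector in the given space. Then $Ee^{\|\varepsilon^M\|^2/(4\tau^2)}=Ee^{\langle g,\varepsilon^M\rangle/(\sqrt2\tau)}\le Ee^{\|g\|^2/4}=2^{m/2}$.
\end{proof}

For $L\ge1$ define
\begin{equation}\label{rate}
\psi_r(L)=\begin{cases}
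\nu^2\Big[p\min\{r,D,(p\nu)^{-2/3}\}+r\min\{D,L^{1/3}(r\nu)^{-2/3}\}\Big],&p\nu\le1,\\[1ex]
\nu\sqrt{\log(ep\nu)},&p\nu>1,
\end{cases}
\end{equation}
and write $\psi_r=\psi_r(1)$. Clearly $\psi_r\le\psi_r(L)\le L^{1/3}\psi_r$. Our first theorem holds for every design.

\begin{thm}\label{thm:upper}
Assume (B1)--(B3). Let $L=\log(e+\|\widehat\Sigma\|_{\rm op})$ and $t\ge1$. With probability at least $1-8e^{-t}$, the following hold for all $1\le r\le p$.
\begin{enumerate}[label=(\alph*)]
\item Whatever the rank of $\B^*$,
\[
\|\widehat\B_r-\B^*\|_n^2\le2\min_{\B\in\mathcal M_r}\|\B-\B^*\|_n^2+Ct\,\psi_r(L).
\]
The first term vanishes if $\rank\B^*\le r$.
\item If $\rank\B^*\le r$, $\mathcal J=V$ and $\lambda\ge C_1t\psi_r(L)$, then $\|\widehat\B_{r,\lambda}-\B^*\|_n^2\le C\lambda$.
\item If $\rank\B^*\le r$, then for every $\mathcal J\ge0$ and $\lambda\ge0$,
\[
\|\widehat\B_{r,\lambda}-\B^*\|_n^2\le Ct\nu^2\min\{pD,\,r(p+D)\}+2\lambda\mathcal J(\B^*).
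\]
\item Let $\hat r$ minimize $\mathcal L_n(\widehat\B_k)+C_1t\psi_k(L)$ over $1\le k\le p$. If $\rank\B^*\le r$, then $\|\widehat\B_{\hat r}-\B^*\|_n^2\le Ct\psi_r(L)$.
\end{enumerate}
\end{thm}

The estimator $\widehat\B_r$ uses neither $\tau$ nor $d$. Part (d) adapts to the rank when these two are given. If $\widehat\Sigma\succeq c_X^2I$, each bound gives a Frobenius bound through $\|\cdot\|_F^2\le Mc_X^{-2}\|\cdot\|_n^2$.

The rate cannot be improved. Let $\mathcal P_r$ be the set of conditional laws of $Y$ given $X$ that satisfy (B1)--(B3), for given $\tau$ and $d$, and for which the values of $\beta^*$ span at most $r$ dimensions.

\begin{thm}\label{thm:minimax}
Suppose that the design satisfies the sparse eigenvalue Condition (D) of Appendix \ref{app:cond} with constant $\kappa$. There are $c_\kappa,C_\kappa>0$, depending only on $\kappa$, such that
\[
c_\kappa(\psi_r\wedge1)\le\inf_{\widetilde\B}\sup_{\mathcal P_r}E\|\widetilde\B-\B^*\|_n^2\le\sup_{\mathcal P_r}E\|\widehat\B_r-\B^*\|_n^2\le C_\kappa(\psi_r\wedge1).
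\]
The infimum is over all estimators based on the fully observed $Y_1,\dots,Y_n$. If $\kappa^{-1}I\preceq\widehat\Sigma\preceq\kappa I$, the same holds for the loss $M^{-1}\|\cdot\|_F^2$. The lower bound persists if every response must have a density on $[0,1]$ between $2/3$ and $2$.
\end{thm}

We next pass to the coefficient function and to prediction. For a new pair $(Y_{\rm new},X_{\rm new})$, let the quantile function of $\widehat Y_{\rm new}$ be the $L^2$ projection of $\overline Q^M+\widehat\B_r^\top(X_{\rm new}-\bar X)$ onto the closed convex set of quantile functions with values in $[0,1]$. Its excess risk is
\[
R_n=E\big[d_{W_2}^2(Y_{\rm new},\widehat Y_{\rm new})\mid (Y_i,X_i)_{i\le n}\big]-\sigma_\varepsilon^2,
\]
where $\sigma_\varepsilon^2$ is the unconditional mean of $\|\varepsilon\|^2$. Put $\Sigma_\circ=\Sigma+(\bar X-\mu)(\bar X-\mu)^\top$.

\begin{thm}\label{thm:pred}
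Assume (B1)--(B3) and $\rank\B^*\le r$, and let $L$ be as in Theorem \ref{thm:upper}.
\begin{enumerate}[label=(\alph*)]
\item If $\widehat\Sigma\succeq c_X^2I$, then $E\|\widehat\B_r-\beta^*\|^2\le Cc_X^{-2}\psi_r(L)+8/M$.
\item If $\Sigma_\circ\preceq K\widehat\Sigma$ with $K\ge1$, then $ER_n\le C\{K\psi_r(L)+1/M\}$.
\item For every distribution of $X$, the unconditional mean of $R_n$ is at most $C\{\sqrt{\log(2p)/n}+1/M\}$.
\end{enumerate}
\end{thm}

The squared bound corresponding to (a) in \cite[Theorem 2.3]{HH} is $r(p+M)/n+\lambda_0pM/n+1/M$, which is at least $rp/n+2\sqrt{r/n}$ for every grid. Since $\psi_r(L)\le2pD\nu^2\le2p/n$, part (a) gives at most $O(p/n)$ for fixed $c_X$ and all $M\ge n$.

\begin{remark}
Theorem \ref{thm:upper} uses monotonicity on the whole cube only through $V(\B^*)\le2$. Suppose instead that the model holds only at the design points and that $V(\B^*)\le2R$ with $R\ge1$. Dividing the responses by $R$ shows that part (a) holds with the constraint $V\le2R$, and with \eqref{rate} evaluated at $\nu/R$ (keeping $D$) and multiplied by $R^2$.
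\end{remark}

\section{Computational Algorithm}\label{sec:comp}

Problem \eqref{con} is not convex, and the theorems above concern its global minimizer. Two special cases are tractable. The estimator $\widehat\B_p$ solves a convex quadratic program, and $\widehat\B_{r,0}$ is the classical reduced-rank fit, obtained from a singular value decomposition \cite{Ize}. The following procedure combines them, given $r$, $\tau$ and $d$. Let $\Pi_m$ be the projection onto step functions on $m$ equal cells, and put $\ell=\log(ep/r)$ and $m_0=\ell^{1/3}(r\nu)^{-2/3}$.

\begin{enumerate}
\item If $p\nu>1$ or $r\ge\min\{D,(p\nu)^{-2/3}\}$, return $\widehat\B_p$.
\item Otherwise, if $m_0\ge D$, return $\widehat\B_{r,0}$.
\item Otherwise, take a power of two $m\in[m_0,2m_0)$. Regress the centered responses $\Pi_mQ_{Y_i}^M$ on $X_i-\bar X$ by least squares with rank at most $r$. Regress the centered $(I-\Pi_m)Q^M_{Y_i}$ on $X_i-\bar X$ by least squares over $\{(I-\Pi_m)\B:V(\B)\le2\}$. Return the sum of the two coefficient functions, averaged over the $M$ grid cells.
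\end{enumerate}

\begin{prop}\label{prop:comp}
Assume (B1)--(B3) and $\rank\B^*\le r$. For every design, the output $\check\B$ satisfies $E\|\check\B-\B^*\|_n^2\le C\psi_r(\ell)$. The bound is $C\psi_r$ in Step 1, and also whenever $r\le\sqrt n$.
\end{prop}

Thus one reduced-rank fit and one convex program attain the minimax rate when $r\le\sqrt n$. For larger ranks they lose at most a factor $\log^{1/3}(ep/r)$. The output need not have rank $r$.

\section{Examples}\label{sec:ex}

\paragraph{No assumption on the errors.}
For $\tau=1/2$ and $d=\infty$ we have $D<2$. For every $r$ and $M$,
\[
\psi_r\asymp p/n\quad(p\le2\sqrt n),\qquad \psi_r\asymp\sqrt{\log(ep/\sqrt n)/n}\quad(p>2\sqrt n).
\]
Consistency requires only $\log p=o(n)$, with no sparsity. At this noise level the rank does not affect the minimax order.

\paragraph{Errors of unit sub-Gaussian scale on the grid.}
Suppose the vector $(\varepsilon(u_m))_{m\le M}$ is conditionally sub-Gaussian with parameter one. This is the condition under which reduced-rank theory gives $r(p+M)/n$. It is (B2) with $\tau=M^{-1/2}$, so $D\le M^{1/3}$. If $\widehat\Sigma\succeq c_X^2I$ for a fixed $c_X>0$, Theorem \ref{thm:upper}(c) gives, for either penalty of \cite{HH} and every $\lambda_0$,
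\[
\|\widehat\B_{r,\lambda_0/n}-\B^*\|_F^2=O_P\big(r(p+M^{1/3})/n+\lambda_0M/n\big).
\]
This improves both terms of \eqref{HH}.

\paragraph{The two constraints together beat each one alone.}
Take $r\asymp n^{3/5}$, $p\asymp n^{9/10}$, $\tau=n^{-5/2}$, $d=\infty$ and $M\ge n^{5/3}$. Then $\psi_r\asymp r^{1/3}\nu^{4/3}\asymp\nu^2n^{66/30}$. The rank-only bound $\nu^2r(p+D)$ is of order $\nu^2n^{68/30}$. The minimax rate $\psi_p$ without a rank constraint is of order $\nu^2n^{69/30}$.

\paragraph{The bound \eqref{HH} is not uniform in $p$.}
Let $p=M=\lfloor\sqrt n\rfloor$, and let $X$ be uniform on the cube. Probabilities in this example are unconditional. Put $g(u)=(\frac14-|u-\frac12|)_+$ and $h(u)=\min\{u,1-u,\frac14\}$. With $\zeta=\pm\frac12$ symmetric and independent of $X$, set
\[
Q(u|x)=u+(x_1-\tfrac12)g(u),\qquad T(s)=s+\zeta h(s),\qquad Q_Y=T\circ Q(\cdot|X).
\]
The map $Q(\cdot|x)$ preserves $[\frac14,\frac34]$ and is the identity elsewhere, so $\varepsilon=\zeta h$. The assumptions of \cite{HH} all hold. Indeed, the mean distribution is uniform, the error is $\frac12$-Lipschitz, $T$ has a continuous covariance free of $x$, and $\beta^*$ has rank one and bounded variation. Also $\|\widehat\Sigma-I/12\|_{\rm op}\to0$ in probability. With the $\ell_1$ penalty and their recommended $\lambda_0=(p+M)/(pM)$, the right side of \eqref{HH} is $O_P(n^{-1/2})$.

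The unrestricted least squares estimator is $\B_{\rm LS}=\B^*+b\,h^M$, where $b$ is the regression coefficient of $(\zeta_i)$ on $(X_i-\bar X)$. Given a nonsingular design, $n|Ab|^2$ has mean $p/4$ and variance at most $p/8$. Hence $n|Ab|^2/p\to1/4$ in probability and $|b|_1=O_P(1)$. Let $h'$ be the projection of $h^M$ onto the span of $g^M$. The matrix $\B^*+b\,h'$ has rank at most one and penalty $O_P(1)$. Moreover, $\mathcal L_n(\B)-\|\B-\B_{\rm LS}\|_n^2$ does not depend on $\B$. Comparing $\widehat\B=\widehat\B_{1,\lambda_0/n}$ with $\B^*+b\,h'$ and using the triangle inequality, we get
\[
\|\widehat\B-\B^*\|_n\ge|Ab|\big(\|h^M\|-\|h^M-h'\|\big)-O_P\big((np)^{-1/2}\big).
\]
The difference in parentheses has a positive limit because $\langle g,h\rangle>0$. So $\|\widehat\B-\B^*\|_F^2\ge cMp/n$ with probability tending to one. Since $Mp/n\to1$, this contradicts \eqref{HH}. The cause is that errors at different quantile levels are correlated, an effect measured by $\tau$.

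\section{Conclusion}

The rate \eqref{rate} shows when a rank constraint helps with distributional responses. Once $r\ge\min\{D,(p\nu)^{-2/3}\}$, the constraint has no effect on the minimax order and a convex program is optimal. Below this threshold the rate is $rp\nu^2+\min\{rD\nu^2,r^{1/3}\nu^{4/3}\}$.

We claim sharpness only under Condition (D), and for the class $\mathcal P_r$, which does not impose the homogeneous transport covariance of \cite{HH}. We have not determined whether the factor $\log^{1/3}(ep/r)$ in Proposition \ref{prop:comp} can be removed by a polynomial-time method.

\appendix
\section{Appendix}

\subsection{Technical Conditions}\label{app:cond}

Theorem \ref{thm:minimax} uses the following condition.
\begin{enumerate}
\item[(D)] For some $\kappa\ge1$, $\kappa^{-1}|v|^2\le v^\top\widehat\Sigma v\le\kappa|v|^2$ for every $v\in\mathbb R^p$ with at most $2\lceil1/\psi_r\rceil$ nonzero entries.
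\end{enumerate}
If $p\nu\le1$, then $\psi_r\le2p^{1/3}\nu^{4/3}\le2/p$, so (D) concerns all $v$. If $p\nu>1$, it is a condition of restricted isometry type and permits $p\gg n$.

By contrast, Condition (C2) of \cite{HH} requires $\|\B-\B^*\|_n\ge c_X\|\B-\B^*\|$ for all $\B$ of rank $r$ outside a neighborhood of $\B^*$. Take $\B=\B^*+s\,vv'^\top$, with $v\ne0$ arbitrary, $v'\ne0$ in the row space of $\B^*$, and $s$ large. This gives $\widehat\Sigma\succeq c_X^2I$, and hence $p<n$.

Let $\ball$ be the unit ball of the Hilbert space in use, $G$ its isonormal Gaussian process, and $\mathcal N(K,\eta)$ the covering number of a set $K$. The Gaussian width $w(K)$ is the supremum of $E\max_{f\in F}G(f)$ over finite $F\subset K$. We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item An $\eta$-separated subset of $K$ has log-cardinality at most $Cw(K)^2/\eta^2$. If $K\subset\delta\ball$, then $w(K)\le C\int_0^\delta\sqrt{\log\mathcal N(K,2\eta)}\,d\eta$. These are the inequalities of Sudakov and Dudley \cite[Theorems 7.4.1 and 8.1.3]{Ver}.
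\item If $Ee^{\langle\xi,f\rangle}\le e^{\nu^2\|f\|^2/2}$ for all $f$, and $0\in K\subset\delta\ball$, then $\sup_{f\in K}\langle\xi,f\rangle\le C\nu\{w(K)+\delta\sqrt t\}$ with probability at least $1-2e^{-t}$. This is Talagrand's comparison theorem \cite[Theorems 8.5.5 and 8.6.1]{Ver}.
\item For $1\le s\le k$, there is a set of vectors in $\{0,1\}^k$, each with at most $s$ ones, that has pairwise Hamming distances at least $s/4$ and log-cardinality at least $cs\log(ek/s)$ \cite[Lemmas 4.7 and 4.10]{Mas}.
\item If $H\ge2$ laws have pairwise Kullback--Leibler divergences at most $(\log H)/10$, then every test errs with probability at least $1/4$ under one of them. This follows from Fano's inequality for $H\ge3$ and from Pinsker's for $H=2$.
\end{enumerate}

\subsection{Proofs of Theorems}

Let $\xi=n^{-1/2}(\varepsilon_1^M,\dots,\varepsilon_n^M)^\top\in L^2([0,1];\mathbb R^n)$. By independence and (B2), it satisfies the hypothesis of (F2). The columns $a_j$ of $A$ are centered and satisfy $|a_j|\le1$. Centering gives
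\begin{equation}\label{basic}
\mathcal L_n(\B)-\mathcal L_n(\B^*)=\|\B-\B^*\|_n^2-2\langle\xi,A(\B-\B^*)\rangle .
\end{equation}
Let $\mathcal A$ be the column space of $A$, and define
\[
\C=\{A\Delta:V(\Delta)\le1\},\qquad\C_r=\{A\Delta:V(\Delta)\le1,\ \rank\Delta\le2r\}.
\]
The first lemma combines the operator norm argument of \cite{BSW} with the decoupling device of \cite{RV}.

\begin{lem}\label{lem:op}
Let $t\ge1$. With probability at least $1-2e^{-t}$, for all $r$ and all $\Delta$ of rank at most $2r$,
\[
\langle\xi,A\Delta\rangle\le C\nu\sqrt{t\min\{pD,r(p+D)\}}\ \|\Delta\|_n .
\]
\end{lem}

\begin{proof}
Fix a unit vector $v\in\mathbb R^n$ and put $\theta=1/(32\tau^2)$. For $J\subset\{1,\dots,n\}$ let $S_J=\sum_{i\in J}v_i\varepsilon_i^M$, and let $S$ be the full sum. Write $\|S\|^2=Z_1+Z_2$ with $Z_1=\sum_iv_i^2\|\varepsilon_i^M\|^2$. Convexity and Proposition \ref{prop:auto}(c) give $Ee^{2\theta Z_1}\le e^{CD}$.

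For a uniformly random subset $J$ we have $Z_2=4E_J\langle S_J,S_{J^c}\rangle$. Apply in turn Jensen's inequality, (B2) conditionally on $S_J$, and conditional Jensen:
\[
Ee^{2\theta Z_2}\le E_JEe^{8\theta\langle S_J,S_{J^c}\rangle}\le E_JEe^{32\theta^2\tau^2\|S_J\|^2}=E_JEe^{\theta\|S_J\|^2}\le Ee^{\theta\|S\|^2}.
\]
The last quantity is finite because the errors are bounded. By Cauchy--Schwarz, its square is at most $Ee^{2\theta Z_1}Ee^{2\theta Z_2}$. Hence $Ee^{\theta\|S\|^2}\le e^{CD}$, that is,
\begin{equation}\label{mgf}
E\exp\{\|v^\top\xi\|^2/(32\nu^2)\}\le e^{CD}.
\end{equation}

Average \eqref{mgf} over an orthonormal basis $(v_k)$ of $\mathcal A$, and use Jensen's and Markov's inequalities. With probability at least $1-e^{-t}$ this gives $\sum_k\|v_k^\top\xi\|^2\le Cp\nu^2(D+t)$. The bound with $pD$ follows by Cauchy--Schwarz.

Next apply \eqref{mgf} on a $\frac12$-net of the unit sphere of $\mathcal A$, of size at most $5^p$. With probability at least $1-e^{-t}$, every unit $v\in\mathcal A$ satisfies $\|v^\top\xi\|^2\le C\nu^2(p+D+t)$. The values of $A\Delta$ lie in a subspace of $\mathcal A$ of dimension at most $2r$. Cauchy--Schwarz in an orthonormal basis of that subspace gives the bound with $r(p+D)$.
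\end{proof}

The next lemma is a weighted form of \cite[Proposition 1]{Bel}, and likewise rests on Maurey's randomization. It replaces the number of vertices by the sum of their squared lengths. This is what will remove a factor $\log p$.

\begin{lem}\label{lem:hull}
Let $K$ be the absolutely convex hull of finitely many vectors $h_i$ with $\|h_i\|\le\rho$ and $\sum_i\|h_i\|^2\le T\rho^2$. Then $w(K\cap\delta\ball)\le C\rho\sqrt{\log(e+T\delta^2/\rho^2)}$ for all $\delta>0$.
\end{lem}

\begin{proof}
We may assume $\rho=1$ and $y_i:=\|h_i\|>0$. Put $s=\delta^{-2}$ and $\omega_i=\log\{1+T/(sy_i^2)\}$. For an integer vector $k$, let
\[
f_k=s^{-1}\sum_ik_ih_i/y_i,\qquad\Omega(k)=\sum_i|k_i|\omega_i .
\]
Then $\sum_ke^{-\Omega(k)}=\prod_i(1+2sy_i^2/T)\le e^{2s}$. For $\theta>0$, Jensen's inequality shows that
\[
Z=\log\sum_k\exp\{\theta G(f_k)-\theta^2\|f_k\|^2/2-\Omega(k)\}
\]
satisfies $EZ\le2s$. For every $k$,
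\begin{equation}\label{code}
\theta G(f_k)\le\theta^2\|f_k\|^2/2+\Omega(k)+Z .
\end{equation}

Let $f=\sum_ic_ih_i$ with $\sum_i|c_i|\le1$ and $\|f\|\le\delta$. Round each $sc_iy_i$ to a neighboring integer $k_i$, independently and without bias. Then $E_k|k_i|=s|c_i|y_i$ and $\mathrm{Var}(k_i)\le s|c_i|y_i$. Hence $E_kf_k=f$ and $E_k\|f_k\|^2\le\delta^2+1/s=2\delta^2$. Since $2y\log(1/y)\le1$ on $(0,1]$,
\[
E_k\Omega(k)\le s\max_iy_i\omega_i\le s\{\log(1+T\delta^2)+1\}.
\]
Average \eqref{code} over the rounding, take the supremum over $f$, and then take expectations. This gives
$w(K\cap\delta\ball)\le\theta\delta^2+\{3+\log(1+T\delta^2)\}/(\theta\delta^2)$. Optimize over $\theta$.
\end{proof}

\begin{lem}\label{lem:haar}
Let $P$ be an orthogonal projection of $\mathbb R^n$ with $\sum_j|Pa_j|^2\le T$. For all $\delta>0$ and $m\in\{1,2,4,\dots\}$,
\begin{align}
w\big((I-\Pi_m)P\C\cap\delta\ball\big)&\le C\sqrt{\log(e+Tm^2\delta^2)/m},\label{fine}\\
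w(P\C\cap\delta\ball)&\le C\sqrt{\log(e+T\delta^2)}.\label{wlog}
\end{align}
If moreover $\rank P\le k$ and $T=k\Lambda$, then with $L'=\log(e+\Lambda)$,
\begin{equation}\label{wroot}
w(P\C\cap\delta\ball)\le C(kL')^{1/4}\sqrt\delta .
\end{equation}
\end{lem}

\begin{proof}
The set $P\C$ is the absolutely convex hull of the functions $Pa_j1_{(u,1]}$, with $j\le p$ and $u\in\{u_0,\dots,u_{M-1}\}$. Let $\chi_{l,i}$, $1\le i\le2^l$, be the orthonormal Haar functions of level $l\ge0$. At most one of them has a nonzero inner product with $1_{(u,1]}$, and that product is at most $2^{-l/2}$ in absolute value.

So the level-$l$ component of any $f\in P\C\cap\delta\ball$ has norm at most $\delta$ and lies in the absolutely convex hull of the vectors $2^{-l/2}Pa_j\chi_{l,i}$. The same is true for $f\in(I-\Pi_m)P\C\cap\delta\ball$. Apply Lemma \ref{lem:hull} with $\rho=2^{-l/2}$ and with $2^lT$ in place of $T$. Level $l$ contributes at most $C2^{-l/2}\sqrt{\log(e+4^lT\delta^2)}$ to the width. Summing over $2^l\ge m$ proves \eqref{fine}. The constant component lies in the absolutely convex hull of the $Pa_j$, so Lemma \ref{lem:hull} and \eqref{fine} with $m=1$ give \eqref{wlog}.

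For \eqref{wroot}, put $y=k\delta^2/L'$, so that the claimed bound is $C\sqrt{L'}\,y^{1/4}$. If $y>1$, it follows from \eqref{wlog}, because $\log(e+\Lambda L'y)\le CL'\sqrt y$. If $y\le1$, choose a power of two $m\in[y^{-1/2},2y^{-1/2})$. The component $\Pi_mf$ lies in a space of dimension at most $km$, so it contributes at most $\delta\sqrt{km}\le\sqrt{2L'}\,y^{1/4}$. By \eqref{fine}, the remainder contributes at most $C\sqrt{\log(e+4\Lambda L')/m}\le C\sqrt{L'}\,y^{1/4}$.
\end{proof}

\begin{lem}\label{lem:rank}
With $L=\log(e+\|\widehat\Sigma\|_{\rm op})$, for all $\delta>0$,
\[
w(\C_r\cap\delta\ball)\le C\big\{\delta\sqrt{rp}+(rL)^{1/4}\sqrt\delta\big\}.
\]
\end{lem}

\begin{proof}
Fix a projection $P$ of rank at most $2r$, and let $K=P\C\subset\ball$. We have $\sum_j|Pa_j|^2=\|PA\|_F^2\le2r\|\widehat\Sigma\|_{\rm op}$, so \eqref{wroot} applies with $k=2r$ and $L'=L$. As $K$ is convex and symmetric, $K\cap(f_0+\eta\ball)\subset f_0+2(K\cap\eta\ball)$ for each $f_0\in K$. By (F1), this set is covered by $\exp(C\sqrt{rL}/\eta)$ balls of radius $\eta/2$ centered in $K$. Iterating over $\eta=1,\frac12,\frac14,\dots$ gives
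\[
\log\mathcal N(P\C,\eta)\le C\sqrt{rL}/\eta\qquad(\eta>0).
\]

Every projection of rank at most $2r$ with range in $\mathcal A$ equals $UU^\top$, where the $2r$ columns of $U$ lie in $\mathcal A$ and are orthonormal or zero. These matrices $U$ lie in the operator-norm unit ball of a space of dimension at most $2rp$. By a volume comparison, the projections have an $(\eta/\delta)$-net in operator norm, consisting of such projections, of size at most $(1+4\delta/\eta)^{2rp}$.

Each $f\in\C_r\cap\delta\ball$ is fixed by a projection of this kind. It is therefore within $\eta$ of $P'f\in P'\C$ for some $P'$ in the net. Thus
\[
\log\mathcal N(\C_r\cap\delta\ball,2\eta)\le2rp\log(1+4\delta/\eta)+C\sqrt{rL}/\eta,
\]
and Dudley's inequality finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

Let $W_r(\delta)=\sup\{\langle\xi,f\rangle:f\in\C_r\cap\delta\ball\}$. Call $\delta$ \emph{admissible} if $W_r(\delta)\le C_0\sqrt t\,\delta^2$. Since $\C_r$ is star-shaped about zero, $W_r(\delta)/\delta$ is nonincreasing. So any radius larger than an admissible one is admissible. For $C_0$ large enough, the following radii are admissible for all $r$, outside events of the stated probabilities.

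\begin{enumerate}[label=(\roman*)]
\item $\delta^2=\nu^2pD$ and $\delta^2=\nu^2r(p+D)$, by Lemma \ref{lem:op}. The exceptional probability is $2e^{-t}$.
\item $\delta^2=p^{1/3}\nu^{4/3}$, when $p\nu\le1$. Apply \eqref{wroot} to the projection onto $\mathcal A$, with $k=p$ and $\Lambda=1$. It gives $\nu w(\C\cap\delta\ball)\le C\delta^2$. Since $\delta\ge\nu$, (F2) applies, with exceptional probability $2e^{-t}$.
\item $\delta^2=\nu^2rp+(rL)^{1/3}\nu^{4/3}$, when $p\nu\le1$. Lemma \ref{lem:rank} gives $\nu w(\C_r\cap\delta\ball)\le C\delta^2$. Since $\delta\ge\nu\sqrt r$, we can use (F2) with $rt$ in place of $t$. The total exceptional probability is at most $\sum_{r\ge1}2e^{-rt}\le4e^{-t}$.
\item $\delta^2=\nu\sqrt{\log(ep\nu)}$, when $p\nu>1$. By \eqref{wlog} with $P=I$ and $T=p$, we have $\nu w(\C\cap\delta\ball)\le C\delta^2$. Again $\delta\ge\nu$, so (F2) applies, with exceptional probability $2e^{-t}$.
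\end{enumerate}

Suppose $p\nu\le1$. If the first minimum in \eqref{rate} equals $D$ or $(p\nu)^{-2/3}$, then $\psi_r(L)$ is at least $\nu^2pD$ or $p^{1/3}\nu^{4/3}$, respectively. If it equals $r$, then $\psi_r(L)$ is either $\nu^2r(p+D)$ or the value in (iii). For $p\nu>1$, it is the value in (iv). So with probability at least $1-8e^{-t}$, the radius $\sqrt{\psi_r(L)}$ is admissible for every $r$. We work on this event and abbreviate $\phi_r=\psi_r(L)$.

If $\Delta\ne0$ has rank at most $2r$, dividing $A\Delta$ by $\max\{V(\Delta),\|\Delta\|_n/\sqrt{\phi_r}\}$ places it in $\C_r\cap\sqrt{\phi_r}\,\ball$. Hence
\begin{equation}\label{key}
\langle\xi,A\Delta\rangle\le C_0\sqrt t\,\big\{\phi_rV(\Delta)+\sqrt{\phi_r}\,\|\Delta\|_n\big\}.
\end{equation}
Set $C_1=8C_0+2C_0^2$. In each part below, $z$ is the $\|\cdot\|_n$ distance from the estimator to $\B^*$.

(a) Let $\B\in\mathcal M_r$ and $z_0=\|\B-\B^*\|_n$. By \eqref{basic}, and by \eqref{key} with $\Delta=\widehat\B_r-\B$,
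\[
z^2\le z_0^2+8C_0t\phi_r+2C_0\sqrt{t\phi_r}\,(z+z_0)\le z_0^2+\tfrac13(z^2+z_0^2)+(8C_0+6C_0^2)t\phi_r .
\]
Rearranging gives the bound. If $\rank\B^*\le r$, then $\B^*\in\mathcal M_r$ by Proposition \ref{prop:auto}(a).

(b) Write $\widehat V=V(\widehat\B_{r,\lambda})$. Comparison with $\B^*$ gives
\[
z^2\le2C_0t\phi_r(2+\widehat V)+2C_0\sqrt{t\phi_r}\,z+\lambda(2-\widehat V)\le4\lambda+2C_0\sqrt{t\phi_r}\,z .
\]
Hence $z^2\le8\lambda+4C_0^2t\phi_r\le10\lambda$.

(c) By \eqref{basic}, $z^2\le2\langle\xi,A(\widehat\B_{r,\lambda}-\B^*)\rangle+\lambda\mathcal J(\B^*)$. Apply Lemma \ref{lem:op} and solve for $z$.

(d) We have $\mathcal L_n(\widehat\B_{\hat r})+C_1t\phi_{\hat r}\le\mathcal L_n(\B^*)+C_1t\phi_r$. Use \eqref{key} with index $\max\{r,\hat r\}$ to get
\[
z^2\le\tfrac12z^2+(8C_0+2C_0^2)t(\phi_r+\phi_{\hat r})+C_1t(\phi_r-\phi_{\hat r}).
\]
Thus $z^2\le4C_1t\phi_r$. \qed

\subsubsection{Proof of Theorem \ref{thm:minimax}}

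For the upper bound, integrate Theorem \ref{thm:upper}(a) over $t$, and note that $\|\widehat\B_r-\B^*\|_n\le4$. The factor $L$ occurs only when $p\nu\le1$, and then (D) gives $L\le\log(e+\kappa)$. If $\kappa^{-1}I\preceq\widehat\Sigma\preceq\kappa I$, the two losses are equivalent. It remains to prove the lower bound.

\emph{A family of models.} Let $m$ be an integer with $1\le m\le\min\{D,M/2\}$, and put $q=\lfloor M/m\rfloor\ge2$. Define the tent functions
\[
g_l(u)=\big(\min\{u-(l-1)q/M,\ lq/M-u\}\big)_+,\qquad l=1,\dots,m .
\]
The $g_l^M$ are orthogonal, with common squared norm $\gamma^2=M^{-3}\sum_{i=0}^q\min(i,q-i)^2\asymp m^{-3}$. Let $N=\lceil\gamma^2/\tau^2\rceil$. Since $m\le\tau^{-2/3}$, we have $N\le C\gamma^2/\tau^2$.

Take $\Theta=(\theta_1,\dots,\theta_m)\in\mathbb R^{p\times m}$ with $|\theta_l|_1\le1/4$ for all $l$ and $\rank\Theta\le r$. Given $X=x$, let $\zeta_1,\dots,\zeta_m$ be independent, where $\zeta_l$ is the average of $N$ independent signs with mean $2\theta_l^\top(x-\bar X)\in[-\frac12,\frac12]$. Set
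\[
Q_Y(u)=u+\frac12\sum_{l=1}^m\zeta_lg_l(u).
\]
This function maps $[0,1]$ onto itself with slope in $[\frac12,\frac32]$, so $Y$ has a density between $2/3$ and $2$. Assumption (B1) holds with $\beta^*=\sum_l\theta_lg_l$. Hoeffding's lemma bounds the expectation in (B2) by $\exp\{\gamma^2\|v\|^2/(8N)\}$, so (B2) holds. The error lies in a fixed space of dimension $m\le d$, so (B3) holds by Proposition \ref{prop:auto}(c). The model thus belongs to $\mathcal P_r$.

Its coefficient matrix $\B_\Theta$ satisfies $\|\B_\Theta-\B_{\Theta'}\|=\gamma\|\Theta-\Theta'\|_F$. Two signs with means $a,a'\in[-\frac12,\frac12]$ have divergence at most $(a-a')^2/(1-a'^2)\le\frac43(a-a')^2$. The sample is a function of the signs, so
\begin{equation}\label{KL}
\mathrm{KL}(P_\Theta,P_{\Theta'})\le\frac{16Nn}{3\gamma^2}\|\B_\Theta-\B_{\Theta'}\|_n^2\le C\nu^{-2}\|\B_\Theta-\B_{\Theta'}\|_n^2 .
\end{equation}
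Below, $c_1>0$ is a small constant depending only on $\kappa$.

\emph{The case $p\nu\le1$.} Let $(k,y)$ be either of the pairs
\[
\big(p,\ \min\{r,D,(p\nu)^{-2/3}\}\big),\qquad\big(r,\ \min\{D,(r\nu)^{-2/3}\}\big).
\]
In both cases $y\ge1$. Put $m=\max\{1,\lfloor y/2\rfloor\}$. Then $y/4\le m\le\min\{D,M/2\}$, $\min\{k,m\}\le r$, and $km^{3/2}\nu\le1$.

By (F3), there are at least $e^{ckm}$ binary $k\times m$ matrices at pairwise Hamming distance at least $km/4$. Multiply them by $c_1\nu/\gamma$ and pad with zero rows to obtain matrices $\Theta$. These have rank at most $r$, and $|\theta_l|_1\le Cc_1km^{3/2}\nu\le1/4$. By (D), distinct members satisfy
\[
c_1^2\nu^2km/(4\kappa)\le\|\B_\Theta-\B_{\Theta'}\|_n^2\le\kappa c_1^2\nu^2km .
\]
For small $c_1$, \eqref{KL} and (F4) show that the minimax risk is at least $c_\kappa\nu^2ky$. The two choices of $(k,y)$ give the two terms of $\psi_r$.

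\emph{The case $p\nu>1$.} Take $m=1$, so that $\gamma\asymp1$, and let $s=\lceil1/\psi_r\rceil$. Since $\psi_r\ge\nu>1/p$, we have $s\le\min\{p,2/\nu\}$. Hence $\log(ep/s)\ge c\log(ep\nu)$.

Let $\theta_1$ range over the set given by (F3) for $(s,p)$, multiplied by $c_1(\psi_r\wedge1)$. Then $|\theta_1|_1\le2c_1\le1/4$, and differences have at most $2s$ nonzero entries. By (D) and \eqref{KL}, the divergences are at most $C\kappa c_1^2s\log(ep\nu)$. For small $c_1$ this is below one tenth of the log-cardinality. The squared distances are at least
\[
\gamma^2c_1^2(\psi_r\wedge1)^2s/(4\kappa)\ge c_\kappa(\psi_r\wedge1).
\]
Fact (F4) completes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:pred}}

Put $\Delta=\widehat\B_r-\B^*$. Theorem \ref{thm:upper}(a) gives $E\|\Delta\|_n^2\le C\psi_r(L)$. Together with Proposition \ref{prop:auto}(a), this proves (a).

The new error has conditional mean zero. So $R_n$ is the mean squared distance between $Q(\cdot|X_{\rm new})$ and the predicted quantile function, and the projection does not increase this distance. Before projection, the difference at $x$ is
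\[
\bar\varepsilon^M+\Delta^\top(x-\bar X)+Q^M(\cdot|x)-Q(\cdot|x),\qquad\bar\varepsilon=n^{-1}\textstyle\sum_i\varepsilon_i .
\]
Therefore
\[
R_n\le3\Big\{\|\bar\varepsilon^M\|^2+\int_0^1\Delta(u)^\top\Sigma_\circ\Delta(u)\,du+1/M\Big\}.
\]
By \eqref{mgf}, $E\|\bar\varepsilon^M\|^2\le CD\nu^2$. Since $D\le\nu^{-2/3}$, we have $D\nu^2\le\psi_r$. This proves (b).

For (c), use $|\Delta(u)|_1\le4$ to bound the integral by $\|\Delta\|_n^2+16\max_{j,k}|(\Sigma_\circ-\widehat\Sigma)_{jk}|$. By Hoeffding's inequality, the maximum has unconditional mean at most $C\sqrt{\log(2p)/n}$. Finally, take $\tau=1/2$ and $d=\infty$. Then $D<2$, so $\psi_r(L)\le C\sqrt{\log(2p)/n}$ for every $L$. \qed

\subsubsection{Proof of Proposition \ref{prop:comp}}

The first radius in (i) and the radii in (ii) and (iv) were obtained for all of $\C=\C_p$. In Step 1, the square of one of them is at most $\psi_r$. The proof of Theorem \ref{thm:upper}(a) therefore gives risk at most $C\psi_r$. In Step 2, Theorem \ref{thm:upper}(c) gives risk at most $C\nu^2r(p+D)=C\psi_r(\ell)$.

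In Step 3, the errors $\Pi_m\varepsilon_i^M$ satisfy (B2) and lie in a space of dimension $m$. Lemma \ref{lem:op} thus holds for them with $m$ in place of $D$. As in Theorem \ref{thm:upper}(c), the first fit estimates $\Pi_m\B^*$ with risk at most $C\nu^2r(p+m)$.

For the second fit, take $\delta^2=\nu^2rm$. Since $\ell\le m^3r^2\nu^2\le8\ell$, the bound \eqref{fine} with $P=I$ and $T=p$ gives
\[
\nu\,w\big((I-\Pi_m)\C\cap\delta\ball\big)\le C\nu\sqrt{\log(e+8p\ell/r)/m}\le C\nu\sqrt{\ell/m}\le C\delta^2 .
\]
Apply (F2) and the argument for \eqref{key} and part (a) to the set $(I-\Pi_m)\C$. They show that this fit estimates $(I-\Pi_m)\B^*$ with risk at most $C\delta^2$. Averaging over the grid cells is a contraction that fixes $\B^*$. The total risk is thus at most $C\nu^2r(p+m)\le C\psi_r(\ell)$.

Lastly, if $r\le\sqrt n$, then $(r\nu)^{-2/3}\ge\tau^{-2/3}\ge D$, so $\psi_r(\ell)=\psi_r$. \qed

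\end{document}
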